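\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\SSR}{\mathrm{SSR}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{\bf Limit Laws for Multiple-Break Tests with Vanishing Trimming, and the Critical $\ell_0$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null distribution of the sup-$F$ test for $m$ structural breaks is known when every regime must occupy a fixed fraction of the sample, and without this restriction when $m=1$. We find it for every fixed $m\ge2$ when the minimal regime length $h$ is of smaller order than the sample size $T$. In the Gaussian mean-shift model any such $h$ is allowed, including $h=1$. In time series regressions we require a strong approximation, which forces $h$ to grow. The limit is a maximum over Poisson points that interact through a Brownian motion, and the centering depends on the parity of $m$. For two or three breaks, the limit is a Gumbel variable plus an independent copy of the Andrews--Ploberger exponential functional. We also obtain the null limit law of the number of breaks selected by $\ell_0$-penalized least squares at the critical penalty, with no cap on that number. In the $p$-variate Gaussian mean-shift model with unit variance, fixed $h$ and finitely many breaks of fixed size at fixed sample fractions, a penalty $\lambda=o(T)$ estimates the number of breaks consistently if and only if $\lambda-\log T-(p/2)\log\log T\to\infty$.
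\end{abstract}

\section{Introduction}

The standard test for multiple structural breaks compares the sum of squared residuals of a stable regression with the smallest sum attainable using $m$ breaks. \citet{andrews93} for one break, and \citet{bp98} for several, derived its null distribution when each regime must contain at least $\epsilon T$ of the $T$ observations. This trimming remains part of current practice \citep{bp03,kqp26}. It excludes short regimes, and the critical values diverge as $\epsilon\to0$.

\citet{prss} take this dependence on the minimal regime length as a reason to estimate breaks by $\ell_0$-penalized least squares. Their mixed integer program admits regimes of two observations and any number of breaks. They prove consistency under rate conditions on the penalty $\lambda$, which for Gaussian errors and at least one break require $\lambda/(\log T)^3\to\infty$. However, their estimator reports a break exactly when some untrimmed sup-$F$ statistic exceeds a threshold set by $\lambda$. To know which penalties work, and what happens at the boundary, one needs the joint distribution that trimming was introduced to avoid.

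For one break, the untrimmed statistic has a Gumbel limit of Darling--Erd\H{o}s type \citep{yd86,horvath93,hs13}. The scan for one interval that departs from a common background also has a Gumbel limit \citep{sv95,kab07}. For unrestricted multiple breaks there are simulations and tail approximations \citep{aj13,fls20}, and bounds that give the order of magnitude \citep{ghz20}. For a univariate Gaussian mean, penalties of about $2\log T$ per break are known to give consistency \citep{yao88,zef22}. To our knowledge, no limit law for the untrimmed statistic has been obtained for any $m\ge2$.

In this paper we obtain these laws jointly for all fixed $m\ge 2$. They hold for any minimal length $h=o(T)$ in the Gaussian mean-shift model, and for sufficiently fast growing $h=o(T)$ in regressions that satisfy a strong approximation. Under the null, the best partition isolates $\lfloor m/2\rfloor$ very short regimes. The long regimes between them contribute a Brownian term that survives in the limit. When $m$ is odd, the remaining break combines with one of the short regimes and adds $(p+4)\log\log(T/h)+O_p(1)$ to the statistic, where $p$ is the number of breaking coefficients. We also control all values of $m$ simultaneously. This gives the critical $\ell_0$ penalty and shows that, at this penalty, spurious breaks come in pairs.

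The local tail calculations use the methods of \citet{pickands69}, \citet{sv95} and \citet{kab07}. The new steps are a bound that determines the shape of nearly optimal partitions, the analysis of the odd break, and the control of the interaction between short and long regimes.

Section~\ref{sec:method} defines the statistics and their limits. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:concl} discusses their scope. The proofs are in the Appendices.

\section{Methodology}\label{sec:method}

We consider the regression model and the mean-shift model
\begin{align}
y_t&=\beta_t^\top x_t+u_t, \qquad x_t\in\mathbb R^p,\label{eq:reg}\\
y_t&=\beta_t+u_t, \qquad\quad\ \ y_t\in\mathbb R^p,\label{eq:mean}
\end{align}
for $t=1,\dots,T$, where $p$ is fixed and $\beta_t\in\mathbb R^p$ is piecewise constant. The null hypothesis is that $\beta_t$ is constant. Given an integer $h=h_T\ge1$, let $\SSR_m$ be the smallest sum of squared residuals over partitions into $m+1$ regimes of length at least $h$. With $\sigma^2$ denoting the error variance, put
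\[
F_m=\frac{\SSR_0-\SSR_m}{\sigma^2},\qquad \widehat m\in\arg\min_{m\ge0}\{\SSR_m+\lambda m\}.
\]
Up to the factor $1/(mp)$ and the estimation of $\sigma^2$, $F_m$ is the sup-$F$ statistic of \citet{bp98}. The estimator $\widehat m$ is that of \citet{prss}, whose penalized problem has $h=1$ and whose integer program imposes length two on interior regimes. Apart from ties, $\widehat m=0$ if and only if $\max_{m\ge1}F_m/m<\lambda/\sigma^2$. This maximum is $p$ times the UDmax statistic, with no upper bound on $m$.

We now define the limits. Let $W$ be a standard $p$-dimensional Brownian motion. For $0=s_0<s_1<\dots<s_r<s_{r+1}=1$, let
\[
G(s_1,\dots,s_r)=\frac12\sum_{j=0}^r\frac{\|W(s_{j+1})-W(s_j)\|^2}{s_{j+1}-s_j}-\frac12\|W(1)\|^2 .
\]
Let $\Pi$ and $\Pi'$ be Poisson processes on $(0,1)\times\mathbb R$ with intensity $ds\,e^{-\xi}d\xi$, such that $W,\Pi,\Pi'$ are independent. Set $M_0=0$. For $m\ge2$ and $r=\lfloor m/2\rfloor$, set
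\begin{equation}\label{eq:M}
M_m=\sup\big\{\xi_1+\dots+\xi_r+G(s_1,\dots,s_r)\big\}.
\end{equation}
The supremum is over $r$ points $(s_j,\xi_j)$ with $s_1<\dots<s_r$. If $m$ is even, all of them belong to $\Pi$. If $m$ is odd, one belongs to $\Pi'$ and the others to $\Pi$.

The centering involves the overshoot function of \citet{siegmund85},
\[
\nu(\mu)=\frac2{\mu^2}\exp\Big\{-2\sum_{n\ge1}\frac1n\Phi\big(-\mu\sqrt n/2\big)\Big\},
\]
where $\Phi$ is the standard normal distribution function. The function $\nu$ is positive and continuous, with $\nu(0+)=1$ and $\nu(\mu)\sim2/\mu^2$ at infinity. Define
\[
L=\log(T/h),\qquad H(t)=\int_0^t\mu\,\nu(\mu)^2d\mu,\qquad \kappa(z)=\frac{z^{p/2}H(\sqrt{2z/h})}{\Gamma(p/2)},
\]
\begin{equation}\label{eq:ab}
a=\log\{T\kappa(L)\},\qquad b=\log\Big\{\frac{2T}{\Gamma(p/2)}\int_0^L z\,\kappa(z)(L-z)^{p/2}dz\Big\},
\end{equation}
and let $c_{2r}=ra$ and $c_{2r+1}=(r-1)a+b$.

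\begin{remark}\label{rem:const}
Let $\mathrm B$ denote the beta function. If $h=o(\log T)$, then up to $o(1)$,
\begin{align*}
a&=\log T+\frac p2\log\log T+\log\frac{H(\infty)}{\Gamma(p/2)},\\
b-a&=\Big(\frac p2+2\Big)\log\log T+\log\frac{2\mathrm B(p/2+2,\,p/2+1)}{\Gamma(p/2)}.
\end{align*}
If $h/\log T\to\infty$, then up to $o(1)$,
\begin{align*}
a&=L+\Big(\frac p2+1\Big)\log L-\log\Gamma(p/2),\\
b-a&=\Big(\frac p2+2\Big)\log L+\log\frac{2\mathrm B(p/2+3,\,p/2+1)}{\Gamma(p/2)}.
\end{align*}
\end{remark}

\section{Asymptotic properties}\label{sec:theory}

We work under one of two assumptions.

\medskip
\noindent\textbf{Assumption G}. Model \eqref{eq:mean} holds with independent $N(0,\sigma^2I_p)$ errors.

\medskip
\noindent\textbf{Assumption R}. Model \eqref{eq:reg} holds. There are a positive definite matrix $\Sigma$ and, possibly on a richer probability space, standard Brownian motions $B=B_T$ such that
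\begin{enumerate}
\item[(i)] $\max_{t\le T}\big\|\sum_{s\le t}x_su_s-\sigma\Sigma^{1/2}B(t)\big\|=o_p(\sqrt{h/L})$;
\item[(ii)] $\max_{|I|\ge h}\big\||I|^{-1}\sum_{t\in I}x_tx_t^\top-\Sigma\big\|=o_p(1/L)$, where $I$ ranges over intervals.
\end{enumerate}

To illustrate Assumption R, suppose that $(x_t,u_t)$ is strictly stationary, $Ex_tx_t^\top=\Sigma$, and $x_tu_t$ has mean zero and long-run variance $\sigma^2\Sigma$, as the usual $F$ test requires. For independent sub-Gaussian observations, the assumption holds when $h/(\log T)^3\to\infty$, by the $O_p(\log T)$ approximation of \citet{zaitsev98} and Bernstein's inequality. Under geometric strong mixing with more than four moments, as in \citet{prss}, the partial sums of $x_tu_t$ and $x_tx_t^\top-\Sigma$ have Brownian approximations with error $O(T^{1/2-\eta})$ for some $\eta\in(0,1/2)$ \citep{kp80}. The assumption then holds when $h\ge T^{1-\eta}$.

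\begin{theorem}\label{th:F}
Suppose that there are no breaks, $h/T\to0$, and Assumption G or R holds. Then the suprema in \eqref{eq:M} are almost surely finite and attained, and for every fixed $\bar m\ge2$,
\[
\big(F_m/2-c_m\big)_{2\le m\le\bar m}\dto(M_m)_{2\le m\le\bar m}.
\]
\end{theorem}
\noindent\textit{Proof:} See Appendix D.

\medskip
Since $F_m=O_p(L)$, one may replace $\sigma^2$ by any estimator with relative error $o_p(1/L)$.

\begin{remark}
Conditioning on $W$ gives, for $m=2$ and $m=3$,
\[
P(M_m\le\xi)=E\exp(-e^{-\xi}Y),\qquad Y=\int_0^1\exp\Big\{\frac{\|W(s)-sW(1)\|^2}{2s(1-s)}\Big\}ds.
\]
So $M_m$ is a standard Gumbel variable plus the independent variable $\log Y$. The latter is the untrimmed form of the limit of the exponential statistic of \citet{ap94} for \emph{one} break. As $Y\ge1$ and $EY=\infty$, we have $P(M_m\le\xi)\le\exp(-e^{-\xi})$ for all $\xi$, and $e^{\xi}P(M_m>\xi)\to\infty$ as $\xi\to\infty$. No Gumbel law, of any location and scale, has both properties.
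\end{remark}

\begin{remark}
Theorem~\ref{th:F} also describes the fixed-trimming distributions of \citet{bp98} as $\epsilon\to0$. Take $h=\lceil\epsilon T\rceil$ and let $T$ grow fast enough relative to $1/\epsilon$. The second pair of formulas in Remark~\ref{rem:const} then applies with $L=\log(1/\epsilon)$. The critical values of $F_m$ at any fixed level therefore equal
\[
2\lfloor m/2\rfloor\log(1/\epsilon)+\big\{(p+2)\lfloor m/2\rfloor+(p+4)\mathbf 1(m\text{ odd})\big\}\log\log(1/\epsilon)+O(1).
\]
\end{remark}

The next result places no bound on the number of fitted breaks.

\begin{theorem}\label{th:l0}
Under the conditions of Theorem~\ref{th:F}:
\begin{enumerate}
\item[\rm(i)] $\max_{m\ge1}F_m/m-a\dto\max_{r\ge1}M_{2r}/r$, and the limit is almost surely finite;
\item[\rm(ii)] if $\lambda/\sigma^2-a\to\gamma\in\mathbb R$, then $\widehat m\dto2\arg\max_{r\ge0}(M_{2r}-r\gamma)$, and the maximizer almost surely exists and is unique;
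\item[\rm(iii)] $P(\widehat m=0)\to1$ if and only if $\lambda/\sigma^2-a\to\infty$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix D.

\medskip
In the Gaussian model without trimming, the same threshold applies when breaks are present.

\begin{theorem}\label{th:cons}
Suppose that Assumption G holds, $h$ is fixed and $\lambda=o(T)$. Suppose that there is a fixed number $m^*$ of breaks, with fixed nonzero jumps, at distinct fixed fractions of the sample in $(0,1)$. Then $P(\widehat m=m^*)\to1$ if and only if
\[
\lambda/\sigma^2-\log T-\frac p2\log\log T\to\infty .
\]
\end{theorem}
\noindent\textit{Proof:} See Appendix E.

\begin{remark}
The Schwarz criterion charges $(p+1)\log T$ per break. In the setting of Theorem~\ref{th:cons} this is asymptotically $p+1$ times the critical penalty, in which the number of coefficients enters only at order $\log\log T$.
\end{remark}

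\section{Conclusion}\label{sec:concl}

Multiple-break tests have a nondegenerate null theory under vanishing trimming, and this theory determines the critical $\ell_0$ penalty. For bounded $h$ we have proved this only in the Gaussian mean-shift model. Some distributional assumption is needed there, because very short regimes respond to the tails of individual errors. The results are asymptotic. Their centering contains iterated logarithms, so convergence may be slow, and we make no claim about accuracy in small samples.

\section*{Appendices}

\subsection*{Appendix A: The shape of optimal partitions}

\textbf{Preliminaries.} Unless stated otherwise, Assumption G holds with $\sigma=1$ and no breaks, and $T$ is large. Write $u_t=B(t)-B(t-1)$ for a two-sided standard Brownian motion $B$. For a real interval $I=(s,t]$ define
\[
Z(I)=\frac{B(t)-B(s)}{\sqrt{t-s}},\qquad q(I)=\frac12\|Z(I)\|^2,\qquad v(I)=\log\frac T{|I|}.
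\]
We call $v(I)$ the \emph{level} of $I$. An interval is \emph{admissible} if it has integer endpoints in $[0,T]$ and length at least $h$. Then
\[
\Lambda_m:=F_m/2=\max\sum_{j=1}^{m+1}q(I_j)-q((0,T]),
\]
where the maximum is over partitions into admissible intervals.

The letters $c,C$ denote positive constants that may change from line to line. Let $g=\lceil(\log L)^2\rceil$. Thus $e^g$ exceeds every power of $L$, while $g=o(L)$ and $\log g=o(\log L)$. By the properties of $\nu$, the function $\kappa$ is increasing, $z\kappa'(z)/\kappa(z)$ is bounded uniformly in $h$, and $\kappa(z)\asymp z^{p/2+1}/\max(h,z)$. Hence
\begin{equation}\label{eq:absize}
a=L+O(\log L),\qquad b-a=(p/2+2)\log L+O(1).
\end{equation}

The reflection principle and a union bound over dyadic blocks show that, with probability at least $1-e^{-L}$, we have $\|B(t)-B(s)\|\le C\sqrt{Ld}$ for all $d\ge hL^{-3}$ and all $s,t\in[-2T,3T]$ with $|t-s|\le d$. On this event, for every $I\subset[-T,2T]$ with $|I|\ge h$,
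\begin{equation}\label{eq:move}
\|Z(I)\|\le C\sqrt L,\qquad |q(I')-q(I)|\le CL^{-1/2},
\end{equation}
whenever the endpoints of $I'$ are within $L^{-3}|I|$ of those of $I$.

\begin{lemma}\label{lem:chain}
There is $C_0$ such that, with probability at least $1-L^{-10}$, \eqref{eq:move} holds and every sequence of consecutive admissible intervals $I_1,\dots,I_k$, $k\ge1$, with levels $v_1,\dots,v_k$ satisfies
\[
\sum_{j=1}^kq(I_j)\le v_1+\sum_{j<k}(v_{j+1}-v_j)^++C_0k\log L .
\]
The term $v_1$ can be omitted if $I_1$ starts at $0$. The same bounds hold with time reversed.
\end{lemma}

\begin{proof}
Let $d_j$ be the power of two with $d_j\le|I_j|<2d_j$. There are at most $(CL)^k$ sequences $(d_j)$; fix one. Let $V$ be the asserted bound without its last term, computed with $d_j$ in place of $|I_j|$. This substitution changes it by $O(k)$, and $V\le CkL$.

Round each endpoint to a multiple of $L^{-3}$ times the smallest $d_j$ among the intervals it bounds. By \eqref{eq:move}, the sum changes by $O(k)$. The first rounded endpoint has at most $CL^3T/d_1$ possible values, or one value if it is $0$. Given the left endpoint of $I_j$, the right one has at most $CL^3\max(1,d_j/d_{j+1})$ values, where $d_{k+1}=\infty$. So there are at most $(CL^3)^{k+1}e^V$ rounded sequences.

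For each of them the $k$ values of $q$ are independent, and $Ee^{(1-1/L)q}=L^{p/2}$. Their sum exceeds $V+C_0k\log L-Ck$ with probability at most $C^kL^{k(p-C_0)/2}e^{-V}$. Sum over the rounded sequences, over $(d_j)$ and over $k$, and take $C_0$ large.
\end{proof}

Order the segments of a partition by length, breaking ties by position. An interior segment shorter than both neighbors is a \emph{spike}. A segment longer than each of its neighbors is a \emph{plateau}. Every other segment is a \emph{ramp}. Ignoring ramps, plateaus and spikes alternate, beginning and ending with a plateau. A partition with $m$ breaks and $s$ spikes therefore has $s+1$ plateaus and $m-2s$ ramps. Call it \emph{regular} if all spikes have length at most $he^g$ and all plateaus have length at least $Te^{-g}$.

\begin{lemma}\label{lem:shape}
Fix $C_1$. On the event of Lemma~\ref{lem:chain}, the following hold for large $T$.
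\begin{enumerate}
\item[\rm(i)] For fixed $m\ge2$ and $r=\lfloor m/2\rfloor$, a partition with $m$ breaks and $\sum q(I_j)\ge rL-C_1\log L$ is regular and has $r$ spikes.
\item[\rm(ii)] If $|\lambda-L|\le C_1\log L$, every partition that maximizes $\sum q(I_j)-m\lambda/2$, over all numbers $m$ of breaks, is regular and has no ramps.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:chain} from $0$ to the longest segment, and from $T$ back to it. Every ascent of the levels goes from a plateau to a spike, so
\begin{equation}\label{eq:spikes}
\sum_jq(I_j)\le\sum_{\rm spikes}v-\sum_{\rm plateaus}v+C_0(m+2)\log L ,
\end{equation}
where the longest plateau is left out of the sum. Its level is at most $\log(m+1)$. All levels lie in $[0,L]$ and there are at most $r$ spikes. Hence there are exactly $r$, their levels are $L-O(\log L)$, and the plateaus have levels $O(\log L)$.

(ii) Call a segment long if its level is at most $A\log L$, for a constant $A$ chosen below. A long segment has $q\le(A+C_0)\log L$. Two long segments cannot be adjacent, since merging them would increase the objective. Thus every long segment is a plateau.

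Consider a maximal run of segments that are not long, containing $s$ spikes and $n$ ramps. It contains $s-1$, $s$ or $s+1$ plateaus according as it touches none, one or both ends of the sample. Merging the run with its long neighbors removes $2s+n$ breaks. By optimality, $(2s+n)\lambda/2$ is at most the sum of $q$ over the run and these neighbors. Apply Lemma~\ref{lem:chain} to the run, starting from the end of the sample if it touches one, or use \eqref{eq:spikes} if it touches both. This gives
\begin{equation}\label{eq:run}
\frac{nL}2+\sum_{\rm spikes}(L-v)+\sum_{\rm plateaus}v\le\{2A+C_2(s+n+1)\}\log L .
\end{equation}
The sums are over the run, one plateau is omitted if the run is the whole partition, and $C_2$ does not depend on $A$.

The left side is at least $A(s+n-1)\log L$. Taking $A=2C_2$ yields $s+n\le7$. The run is then not the whole partition, which would require at least $L^A$ segments. The right side of \eqref{eq:run} is now $O(\log L)$, which forces $n=0$ and regularity.
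\end{proof}

\subsection*{Appendix B: Tail probabilities}

A \emph{single core} is an admissible interval $I$ with $|I|\le he^g$. Its \emph{score} is $q(I)-a$. A \emph{double core} is a pair of adjacent admissible intervals $I,J$, in either order, with $|I|\le\min(|J|,he^g)$ and $|I|+|J|\le Te^{-2g}$. Its score is $q(I)+q(J)-b$. Let $f(z)=z^{p/2-1}e^{-z}/\Gamma(p/2)$, so that $P(q(I)>z)\sim f(z)$ as $z\to\infty$.

\begin{lemma}\label{lem:order}
Let $z\ge1$ and let $U$ be an interval of length at least $he^g$.
\begin{enumerate}
\item[\rm(i)] The probability that some single core meeting $U$ has $q(I)>z$ is at most $C|U|\kappa(z)e^{-z}$. If only lengths above $\ell$ are allowed, it is also at most $C|U|f(z)z^2/\ell$.
\item[\rm(ii)] For each $d'$, the probability that some double core with $I$ meeting $U$ and $d'\le|J|<2d'$ has $q(I)+q(J)>z$ is at most $C|U|\kappa(z)z^{p/2+1}e^{-z}$.
\item[\rm(iii)] $P\{\sup_{1\le t\le e}q((0,t])>z\}\le Cz^{p/2}e^{-z}$.
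\end{enumerate}
\end{lemma}

\begin{proof}
Fix $R>0$. A \emph{cell} is a family of intervals ($k=1$) or of adjacent pairs ($k=2$) in which each endpoint varies by at most $R/z$ times the length of any interval it bounds. We claim that the supremum of $q(I)$, or of $q(I)+q(J)$, over a cell exceeds $z$ with probability at most $C_Rz^{kp/2-1}e^{-z}$.

We may assume $z\ge4R$. For pairs, let $I_0$ and $J_0$ be the intersections of all the $I$'s and of all the $J$'s. Throughout the cell,
\[
\sqrt{2q(I)+2q(J)}\le\sqrt{2q(I_0)+2q(J_0)}+\zeta/\sqrt z ,
\]
where $\zeta$ is a sum of normalized oscillations of $B$ over the ranges of the endpoints. It is independent of $(Z(I_0),Z(J_0))$, and it has a Gaussian tail bound depending only on $R$ and $p$. The case $k=1$ is the same without $J$. By the chi-square tail bound, the conditional probability of an exceedance given $\zeta$ is at most
\begin{equation}\label{eq:dom}
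Cz^{kp/2-1}e^{-z}e^{3\zeta}.
\end{equation}
Taking expectations proves the claim.

Take $R=1$. Integer intervals that meet $U$ and have length in $[d,2d)$, $d\le|U|$, are covered by $C(|U|/d)\min(z,d)^2$ cells. The sum over dyadic $d\ge\ell/2$ is at most $C|U|z^2/\max(\ell,z)$. This gives both bounds in (i). In (ii), the far endpoint of $J$ multiplies the number of cells by at most $Cz$. In (iii), $Cz$ cells suffice.
\end{proof}

There are $O(L)$ dyadic values of $d'$. Lemma~\ref{lem:order} and \eqref{eq:absize} therefore give, for $N\ge-L/2$ and $|U|\ge he^g$,
\begin{equation}\label{eq:int}
P(U\text{ contains a core with score}>-N)\le C\,e^N|U|/T .
\end{equation}
When $a-N<1$ this bound is trivial.

For $p=1$, versions of part (i) of the next lemma appear in \citet{sv95} and \citet{kab07}. Part (ii) is the classical estimate behind the one-break limit \citep{horvath93}. We include a proof to obtain the uniformity that we need.

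\begin{lemma}\label{lem:sharp}
Fix $\delta>0$ and let $w=\lceil he^{2g}\rceil$. Uniformly in $z\in[\delta L,2L]$ and $D\in[\delta L,L]$,
\begin{enumerate}
\item[\rm(i)] $P\{\text{some single core in }(0,w]\text{ has }q(I)>z\}\sim w\kappa(z)e^{-z}$;
\item[\rm(ii)] $P\{\sup_{1\le t\le e^D}q((0,t])>z\}\sim Dzf(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For two intervals let $\varrho=|I\cap I'|/\sqrt{|I||I'|}$. Write $Z(I')=\varrho Z(I)+\sqrt{1-\varrho^2}\,Z'$, with $Z'$ standard normal and independent of $Z(I)$. If $q(I')>z$, then either $\|Z(I)\|>\sqrt{2z}\{1+(1-\varrho)/2\}$ or $\|Z'\|^2\ge z(1-\varrho)/4$. Therefore
\begin{equation}\label{eq:two}
P\{q(I')>z\mid q(I)>z\}\le Ce^{-cz(1-\varrho)}.
\end{equation}
In proving (i) we may pass to subsequences and assume that $h/z$ converges in $[0,\infty]$.

\emph{Part (i) when $h/z$ is bounded.} First allow only lengths in $[z/K,Kz]$, for a large fixed $K$. By a union bound for shorter intervals and Lemma~\ref{lem:order}(i) for longer ones, this changes the probability by at most $Cwzf(z)/K$. The restricted probability is
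\[
\sum_IP\{q(I)>z\}\,P\{I\text{ is the maximizer}\mid q(I)>z\}.
\]
Intervals within $Kz$ of $0$ or $w$ contribute negligibly. For the others, condition on $q(I)>z$ and suppose $2z/|I|\to\mu^2$. Then $\theta=Z(I)/\sqrt{|I|}$ satisfies $\|\theta\|\to\mu$ in probability. Extending $I$ by a set of length $t$ on which $B$ has total increment $S$ changes $q$ by exactly
\begin{equation}\label{eq:local}
\theta^\top S-\frac{t\|\theta\|^2}2+\frac{\|S-t\theta\|^2}{2(|I|+t)}.
\end{equation}
The same formula with $(-t,-S)$ describes shortening $I$. Inside $I$, the increments are $\theta$ plus those of an independent bridge. Moving the two endpoints inward or outward thus produces, in the limit, four independent random walks with $N(-\mu^2/2,\mu^2)$ steps, and the effects of the two endpoints add.

Distant competitors can be ignored. Indeed, $1-\varrho\ge|I\triangle I'|/(4Kz)$, so by \eqref{eq:two} the overlapping intervals with $|I\triangle I'|>n$ contribute at most $C\sum_{j>n}je^{-cj/K}$, which vanishes as $n\to\infty$. The $e^{o(z)}$ disjoint intervals contribute $o(1)$.

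By Spitzer's formula, each walk stays negative with probability
\[
\exp\Big\{-\sum_{n\ge1}n^{-1}\Phi(-\mu\sqrt n/2)\Big\}=\{\mu^2\nu(\mu)/2\}^{1/2}.
\]
So the conditional probability that $I$ is the maximizer tends to $\{\mu^2\nu(\mu)/2\}^2$. Summing over positions and lengths and letting $K\to\infty$ gives
\[
wf(z)\,z\int_{h/z}^\infty s^{-2}\nu\big(\sqrt{2/s}\big)^2ds=w\kappa(z)e^{-z}.
\]

\emph{Part (i) when $h/z\to\infty$.} Now $w\kappa(z)e^{-z}\sim wf(z)z^2/h$. For a lower bound, restrict the endpoints to multiples of $\lceil\eta h/z\rceil$. After rescaling, the previous calculation applies and gives $wf(z)(z^2/h)H(\sqrt{2\eta})/\eta$. The factor $H(\sqrt{2\eta})/\eta$ tends to $1$ as $\eta\to0$.

For an upper bound, allow real endpoints. Take a cell whose intersection $I_0$ has length $\ell$ and whose endpoints each vary by $R\ell/z$. Given $q(I_0)=z+O(1)$, formula \eqref{eq:local} shows that the supremum of $q(I)-q(I_0)$ converges in law to the sum of two independent copies of $\max_{t\le R}\{\sqrt2B_1(t)-t\}$, where $B_1$ is a scalar Brownian motion. Integrate over $q(I_0)$, using \eqref{eq:dom} for domination. The exceedance probability of the cell is asymptotic to $f(z)\mathcal H_R^2$, where
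\[
\mathcal H_R=E\exp\max_{t\le R}\{\sqrt2B_1(t)-t\}\sim R\qquad(R\to\infty),
\]
by the value $1$ of the Pickands constant of index one. Covering the lengths in $[h,he^g]$ takes at most $(1+o(1))w\int_h^\infty\{z/(R\ell)\}^2d\ell$ cells. A union bound, followed by $R\to\infty$, completes (i).

\emph{Part (ii).} Only one endpoint moves. The upper bound just given uses $(1+o(1))Dz/R$ cells, each with probability asymptotic to $f(z)\mathcal H_R$. For the lower bound use the grid $t_j=e^{j\eta/z}$, on which $\varrho=e^{-|j-j'|\eta/(2z)}$. The maximizer argument now has two walks with $\mu^2=2\eta$, and \eqref{eq:two} again excludes distant competitors. It gives $Dzf(z)\nu(\sqrt{2\eta})$. Let $\eta\to0$.
\end{proof}

\subsection*{Appendix C: The cores and their surroundings}

Let $W_T(s)=B(Ts)/\sqrt T$. For an interval $U\subset(0,1)$, let $X_T(U)$ and $X_T'(U)$ be the largest scores of single and double cores with left endpoint in $TU$. Let $X(U)$ and $X'(U)$ be the largest marks $\xi$ of points of $\Pi$ and $\Pi'$ with $s\in U$.

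\begin{lemma}\label{lem:pois}
For disjoint intervals $U_1,\dots,U_k$ of positive length with closures in $(0,1)$,
\[
\big(W_T,(X_T(U_l),X'_T(U_l))_{l\le k}\big)\dto\big(W,(X(U_l),X'(U_l))_{l\le k}\big).
\]
\end{lemma}

\begin{proof}
Divide time into boxes $((i-1)w,iw]$, and let $\mathcal F$ be generated by the values $B(iw)$. Let $A_i$ be the largest $q$ over single cores in box $i$, computed from $B$ minus its linear interpolation on that box. The $A_i$ are independent, identically distributed and independent of $\mathcal F$.

Fix $\delta$ with $1/\delta\ge5$ an integer. For $1\le j\le1/\delta-4$, let band $j$ be the range of lengths $[he^{j\delta L},he^{(j+1)\delta L}]$. Let $R_{ij}^+$ be the largest $q(J)$ over intervals with left endpoint $iw$ whose length is a multiple of $w$ in band $j$. Define $R_{ij}^-$ in the same way with right endpoint $iw$. These variables are $\mathcal F$-measurable. Call $R_{ij}^\pm$ \emph{typical} if it lies in $[\delta L,\alpha_jL]$, where $\alpha_j=1-(j+2)\delta$. Let $R_i$ be the largest typical $R_{ij}^\pm$, or $-\infty$ if there is none.

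In a given box, subtracting the interpolation changes some $\|Z(I)\|$ by more than $1/L$ with probability at most $e^{-L^2}$, because $|I|/w\le e^{-g}$. The same is true of rounding the lengths in a band to multiples of $w$. Lemma~\ref{lem:sharp} therefore gives, uniformly on $[\delta L/4,2L]$,
\begin{equation}\label{eq:AR}
\bar A(z):=P(A_i>z)\sim w\kappa(z)e^{-z},\qquad P(R_{ij}^\pm>z)\sim\frac{\delta L\,z^{p/2}e^{-z}}{\Gamma(p/2)} .
\end{equation}
By Lemma~\ref{lem:order}(iii), also $P(R_{ij}^\pm>z)\le C\delta L^{p/2+1}e^{-z}$ on $[0,2L]$. Below, $U$ is one of the $U_l$, and $i$ ranges over the boxes with $iw\in TU$.

\medskip\noindent\textbf{Claim 1:} \emph{For fixed $K$, outside an event of probability $C_K\delta+o(1)$, the variables $X_T(U)$ and $X_T'(U)$ agree up to $o(1)$ with $\max_iA_i-a$ and $\max_i(A_i+R_i)-b$, when all four are truncated from below at $-K$.}

We discard three kinds of cores with score above $-K$, using Lemma~\ref{lem:order}. Those whose interval $I$ crosses a box boundary occur with probability $O(e^{-g})$. Those within $2Te^{-2g}$ of an endpoint of $TU$ occur with probability $o(1)$. Double cores with $|J|$ outside the bands involve $O(\delta L)$ dyadic scales and occur with probability at most $C_K\delta$. This settles the single cores.

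For a remaining double core, move $J$ by $O(w)$ so that it starts or ends at $iw$ and has an allowed length. By \eqref{eq:move}, the score is at most $A_i+R_{ij}^\pm-b+o(1)$. Conversely, each such value is within $o(1)$ of the score of a core.

It remains to discard atypical values. By Lemma~\ref{lem:chain} with $k=1$, we may assume $R_{ij}^\pm\le(1-j\delta)L+C_0\log L$. The atypical values below this bound are covered by at most $4\delta L$ unit intervals $[t,t+1]$. By independence, the expected number of boxes with such a value and with $A_i+R_{ij}^\pm>b-K-1$ is at most
\[
\frac Tw\sum_tC\delta L^{p/2+1}e^{-t}\,\bar A(b-K-t-2)\le C_K\delta^2\,T\kappa(L)L^{p/2+2}e^{-b}\le C_K\delta^2 .
\]
There are fewer than $2/\delta$ pairs $(j,\pm)$, which proves the claim.

\medskip\noindent\textbf{Claim 2:} \emph{For fixed $\xi$, $\sum_i\bar A(b+\xi-R_i)=|U|e^{-\xi}\{1+O(\delta)\}+o_p(1)$, where the $O(\delta)$ term is nonrandom.}

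Fix $(j,\pm)$, write $R=R_{ij}^\pm$, and let $V_i=\bar A(b+\xi-R)\mathbf 1(R\text{ typical})$. By \eqref{eq:AR},
\[
EV_i\sim we^{-b-\xi}E\big[\kappa(L-R)e^R\mathbf 1(R\text{ typical})\big]\sim\frac{we^{-b-\xi}\delta L}{\Gamma(p/2)}\int_{\delta L}^{\alpha_jL}\kappa(L-t)\,t^{p/2}dt .
\]
The second step is an integration by parts, in which the boundary terms and the derivative of $\kappa$ are of relative order $1/L$. For $t\in[\delta L,L]$ we have $\delta L\,\#\{j:t\le\alpha_jL\}=L-t+O(\delta L)$. So the sum of $EV_i$ over $i$, $j$ and both signs is $|U|e^{-\xi}\{1+O(\delta)\}+o(1)$, by the definition of $b$ in \eqref{eq:ab}.

For fixed $(j,\pm)$, typicality gives $V_i\le(w/h)L^Ce^{-(j+2)\delta L}$. Each $V_i$ is independent of all but $Che^{(j+1)\delta L}/w$ of the others. Hence
\[
\mathrm{Var}\sum_iV_i\le CL^Ce^{-\delta L}\sum_iEV_i\to0 .
\]

Finally we replace the sum over $(j,\pm)$ by its largest term. For two different variables $R,R'$ attached to one box, $P\{\min(R,R')>t\}=o(L^{p/2+1}e^{-t})$ uniformly on $[\delta L/2,L]$. For opposite signs this follows from independence. For equal signs, Lemma~\ref{lem:sharp}(ii) shows that the exceedance probability for the union of all bands is asymptotic to the sum of those for the separate bands, so the intersections are negligible. The error of the replacement is at most the sum of $\bar A(b+\xi-\min(R,R'))$ over boxes and typical pairs. Summing over unit intervals as in Claim 1 shows that its expectation is $o(1)$.

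\medskip
To finish, fix real numbers $\xi_l,\xi_l'$. Given $\mathcal F$, the probability that $A_i\le a+\xi_l$ and $A_i+R_i\le b+\xi'_l$ for all $l$ and all $iw\in TU_l$ is
\[
\prod_l\prod_i\big[1-\max\{\bar A(a+\xi_l),\bar A(b+\xi'_l-R_i)\}\big].
\]
The factors tend to one uniformly, and $\sum_i\bar A(a+\xi_l)\to|U_l|e^{-\xi_l}$. The fraction of boxes with $R_i>-\infty$ is $o_p(1)$, so replacing each maximum by the sum of its two arguments causes a total error $o_p(1)$. By Claim 2 the product equals
\[
\exp\Big\{-\sum_l|U_l|(e^{-\xi_l}+e^{-\xi_l'})\Big\}+O(\delta)+o_p(1).
\]
The process $W_T$ is uniformly within $o_p(1)$ of an $\mathcal F$-measurable process. Apply Claim 1 and let $\delta\to0$.
\end{proof}

A core with a low score could still be selected if it were bordered by long segments with large $q$. The next lemma limits this effect. The \emph{depth} of a core is the smallest integer $N\ge1$ such that its score exceeds $-N$. Two cores, or a core and an end of the sample, are \emph{apart} if their distance is at least $Te^{-g}$.

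\begin{lemma}\label{lem:flank}
For every $\varepsilon>0$ there is $K$ such that, for large $T$, the following hold with probability at least $1-\varepsilon$, for all integers $N,v\ge1$.
\begin{enumerate}
\item[\rm(i)] A core of depth $N$ has score at most $K-N$.
\item[\rm(ii)] Any set of cores of depth at most $N$ that are pairwise apart has at most $Ke^{2N}$ elements.
\item[\rm(iii)] If two cores of depth at most $N$ are apart, their distance is at least $Te^{-3N-K}$. The same holds for one such core and an end of the sample.
\item[\rm(iv)] Let $J,J'$ be intervals of length in $[Te^{-v},T]$ that adjoin a core of depth $N$ on its two sides. Suppose $v\le3g$ if the core is single, and $v\le g$ if it is double. Then $q(J)+q(J')\le N+(p+5)\log(Nv)+K$.
\item[\rm(v)] An interval in $[0,T]$ with an endpoint at $0$ or $T$ and level at most $v$ has $q\le2\log v+K$.
\end{enumerate}
\end{lemma}

\begin{proof}
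Let $\Delta=Te^{-4g}$ for single cores and $\Delta=Te^{-2g}$ for double cores. Each core lies in a window of length $2\Delta$ that starts at a multiple of $\Delta$. By \eqref{eq:int}, a window contains a core of depth at most $N$ with probability at most $Ce^N\Delta/T$. This event depends only on the increments of $B$ in the window. Cores that are apart lie in disjoint windows.

Part (i) follows from \eqref{eq:int} with $U=[0,T]$. Part (ii) follows from Markov's inequality, summed over $N$. For $\rho\ge e^{-g}$, the expected number of pairs of disjoint occupied windows within distance $\rho T$ is at most $C\rho e^{2N}$. The expected number of occupied windows within $\rho T$ of an end is at most $C\rho e^N$. Take $\rho=e^{-3N-K}$ and sum over $N$ to get (iii); when $\rho<e^{-g}$ there is nothing to prove.

For (iv), translate $J$ and $J'$ so that they adjoin the window. By \eqref{eq:move} this changes their values of $q$ by $o(1)$. The suprema over the allowed lengths on the two sides are independent of each other and of the window. By Lemma~\ref{lem:order}(iii) and convolution, their sum exceeds $z\ge1$ with probability at most $Cv^2z^{p+1}e^{-z}$. The expected number of violations is thus at most $C\sum_{N,v}e^Nv^2z^{p+1}e^{-z}$, where $z=N+(p+5)\log(Nv)+K-1$. This tends to zero as $K\to\infty$.

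For (v), apply Lemma~\ref{lem:order}(iii) to the levels in $[v-1,v]$ and sum over $v$.
\end{proof}

We record the main consequence. Suppose a partition consists of $r\ge1$ cores, with depths $N_1,\dots,N_r$, and $r+1$ segments $J_0,\dots,J_r$ of length at least $Te^{-g}$ that separate them from each other and from the ends. Put $N_0=N_{r+1}=1$. By (iii), $J_j$ has level at most $3\max(N_j,N_{j+1})+K$. Add (iv) over all cores and (v) for $J_0$ and $J_r$. Every $J_j$ is counted twice, and the logarithmic terms total at most $\frac12\sum N_j+K'r$, where $K'$ depends only on $K$ and $p$. Hence $2\sum q(J_j)\le\frac32\sum N_j+(K'+3K)r$. With (i), we obtain
\begin{equation}\label{eq:key}
\sum_{j=1}^r\mathrm{score}_j+\sum_{j=0}^rq(J_j)\le\sum_{j=1}^r\big(K_1-N_j/4\big),
\end{equation}
where $K_1$ does not depend on $r$ or $T$.

\subsection*{Appendix D: Proofs of Theorems~\ref{th:F} and \ref{th:l0}}

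\begin{proof}[Proof of Theorem~\ref{th:F} under Assumption G]
Fix $m\ge2$, let $r=\lfloor m/2\rfloor$, and let $0<\rho<1/(r+1)$. Call $s_1,\dots,s_r$ \emph{$\rho$-separated} if they are at least $\rho$ from each other and from $0$ and $1$. Define $M_m^\rho$ by restricting \eqref{eq:M} to such points. Define $\Lambda_m^\rho$ by restricting $\Lambda_m$ to partitions generated by $r$ cores whose left endpoints, divided by $T$, are $\rho$-separated. All these cores are to be single if $m$ is even, and exactly one is to be double if $m$ is odd.

\medskip\noindent\textbf{Claim 1:} \emph{$\Lambda_m^\rho-c_m\dto M_m^\rho$, jointly for finitely many pairs $(m,\rho)$.}

Cores have length $o(T)$. So the value of such a partition, minus $c_m$, is the sum of the scores plus $G_T(s_1,\dots,s_r)+o_p(1)$, uniformly, where $G_T$ is $G$ computed from $W_T$. Cut $(0,1)$ into intervals of length $1/k$. Replace each score by the corresponding $X_T(U)$ or $X_T'(U)$, and each position by the left endpoint of its interval $U$. The resulting maxima with separation $\rho+2/k$ and $\rho-2/k$ bound $\Lambda_m^\rho-c_m$ from below and above, up to an error that vanishes in probability as $T\to\infty$ and then $k\to\infty$.

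Both maxima converge in law by Lemma~\ref{lem:pois}. As $k\to\infty$, both limits tend to $M_m^\rho$ almost surely. This is because $G$ is uniformly continuous on separated configurations, finitely many marks exceed any given value, and no configuration of Poisson points has separation exactly $\rho$.

\medskip\noindent\textbf{Claim 2:} $\lim_{\rho\to0}\limsup_TP(\Lambda_m\ne\Lambda_m^\rho)=0$.

By Claim 1, there is $K_2$ such that $\Lambda_m\ge c_m-K_2$ with probability as close to one as we wish. Work on this event and on those of Lemmas~\ref{lem:chain} and \ref{lem:flank}. By Lemma~\ref{lem:shape}(i), an optimal partition is regular and has $r$ spikes. Each spike is a single core. If $m$ is odd, there is also one ramp, which is either an end segment or lies between a spike and a plateau.

We show that the ramp forms a double core with an adjacent spike. If not, it is an end segment or has level at most $3g$. By Lemma~\ref{lem:chain}, every segment other than a spike then has $q=O(g)$. Since $\Lambda_m\ge ra$, Lemma~\ref{lem:flank}(i) shows that the spikes have depths $N_j=O(g)$. Every other segment either adjoins a spike and has level at most $3g$, or touches an end of the sample. At most one end segment has level above $g$. Parts (i), (iv) and (v) of Lemma~\ref{lem:flank} give
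\[
\Lambda_m\le ra+\sum_j(K-N_j)+\sum_jN_j+2\log L+O(\log g)=ra+(2+o(1))\log L .
\]
This is impossible, because $c_m=ra+(p/2+2)\log L+O(1)$.

For both parities, the optimal partition thus consists of $r$ cores of the required types, separated by plateaus. The left side of \eqref{eq:key} is at least $\Lambda_m-c_m\ge-K_2$, so the depths are bounded by a constant. By Lemma~\ref{lem:flank}(iii), the cores are $\rho$-separated for some $\rho>0$ that does not depend on $T$. This proves Claim 2.

\medskip
For $\rho'<\rho$, Claim 1 and the portmanteau theorem give $P(M_m^{\rho'}\ne M_m^\rho)\le\limsup_TP(\Lambda_m\ne\Lambda_m^\rho)$. Since $M_m^{\rho'}\uparrow M_m$ as $\rho'\downarrow0$, Claim 2 shows that $P(M_m=M_m^\rho)\to1$ as $\rho\to0$. So $M_m$ is finite and attained, and the two claims give the joint convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:l0} under Assumption G]
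We first show that, for every fixed $\gamma\in\mathbb R$,
\begin{equation}\label{eq:allm}
\max_{m\ge0}\{F_m-m(a+\gamma)\}=O_p(1).
\end{equation}
By Lemma~\ref{lem:shape}(ii), a maximizing partition is trivial or consists of single cores separated by plateaus of length at least $Te^{-g}$. By \eqref{eq:key}, its value is at most $2\sum_j(K_1-\gamma-N_j/4)$. Only cores of bounded depth contribute positive terms, and their number is bounded by Lemma~\ref{lem:flank}(ii). This proves \eqref{eq:allm}.

With Theorem~\ref{th:F}, it follows that $\sup_r(M_{2r}-r\gamma)<\infty$ almost surely for every $\gamma$. Hence $M_{2r}/r\to-\infty$, and the maxima in (i) and (ii) are attained. For fixed odd $m$ we have $F_m=(m-1)L+O_p(\log L)$, by Theorem~\ref{th:F} if $m\ge3$ and by Lemma~\ref{lem:chain} if $m=1$. Thus $F_m-ma\to-\infty$ in probability.

(i) By \eqref{eq:allm}, $F_m/m-a\le\gamma+O_p(1)/m$ uniformly in $m$, where $\gamma$ may be taken as negative as we like. So large values of $m$ can be neglected, and Theorem~\ref{th:F} applies to the remaining even values.

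(ii) Applying \eqref{eq:allm} with $\gamma-1$ shows that $\widehat m=O_p(1)$. The assertion follows from Theorem~\ref{th:F} once the limiting maximizer is unique. As the suprema are attained, a tie would require two different finite subsets of $\Pi$ to have the same penalized value. One of them contains a point that the other lacks, and the marks have an absolutely continuous intensity. By the Mecke formula, a tie has probability zero.

(iii) This follows from (i), whose limit is finite and, being at least $M_2$, has support that is unbounded above.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:F} and \ref{th:l0} under Assumption R]
The formula for $F_m/2$ in Appendix A holds with $q(I)$ replaced by
\[
\tilde q(I)=\frac1{2\sigma^2}\Big(\sum_{t\in I}x_tu_t\Big)^{\!\top}\Big(\sum_{t\in I}x_tx_t^\top\Big)^{-1}\Big(\sum_{t\in I}x_tu_t\Big).
\]
Assumption R and the first bound in \eqref{eq:move} give $\varepsilon_T:=\max_I|\tilde q(I)-q(I)|=o_p(1)$ over admissible intervals. So $F_m$ differs from its Gaussian version by at most $2(m+2)\varepsilon_T$, for all $m$ at once. Theorem~\ref{th:F} follows. So does \eqref{eq:allm}, from its Gaussian version with $\gamma-1$. The rest of the proof of Theorem~\ref{th:l0} is unchanged.
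\end{proof}

\subsection*{Appendix E: Proof of Theorem~\ref{th:cons}}

\begin{proof}
Take $\sigma=1$. By Remark~\ref{rem:const}, the condition in the theorem is $\lambda-a\to\infty$. By Theorem~\ref{th:l0} we may assume $m^*\ge1$. Denote the true regimes by $(\tau_{j-1},\tau_j]$. We first suppose that $\lambda\ge a+\gamma$ for a fixed $\gamma$.

Let $Q(s,t)$ be the maximum of $F_m-m(a+\gamma)$ over $m\ge0$, computed from the errors on $(s,t]$ with minimal length one. Changing a fixed $h$, or passing to a fixed fraction of the sample, changes $a$ by $O(1)$. So $Q(\tau_{j-1},\tau_j)=O_p(1)$ by \eqref{eq:allm}. Moreover,
\begin{equation}\label{eq:stable}
\max_{0\le d,d'\le L^2}Q(\tau_{j-1}+d,\tau_j-d')=O_p(1).
\end{equation}
Indeed, with probability tending to one, Lemma~\ref{lem:chain} holds on all $O(L^4)$ subsamples at once. By Lemma~\ref{lem:shape}(ii), the end segments of their optimal partitions have length at least $Te^{-2g}$. Extending these segments to $\tau_{j-1}$ and $\tau_j$ changes the value by $o(1)$, by \eqref{eq:move}.

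Let $\widehat\pi$ be the estimated partition, $\pi^*$ the true one, and $\tilde\pi$ their common refinement. Put $d_j=0$ if $\tau_j$ is an estimated break. Otherwise let $d_j$ be the length of the shorter of the two segments of $\tilde\pi$ that meet at $\tau_j$. Merging these two segments increases the sum of squares by at least $d_j/2$ times the squared distance between their sample means. By the strong law of large numbers on each side of $\tau_j$, we get $\SSR(\widehat\pi)-\SSR(\tilde\pi)\ge c\max_jd_j-O_p(1)$. Optimality of $\widehat\pi$ now gives
\begin{equation}\label{eq:loc}
c\max_jd_j\le\SSR(\pi^*)-\SSR(\tilde\pi)-\lambda(\widehat m-m^*)+O_p(1).
\end{equation}
The right side is at most $\sum_jQ(\tau_{j-1},\tau_j)+\lambda m^*+O_p(1)$, so $\max_jd_j=O_p(\lambda)=o_p(T)$. With probability tending to one, each $\tau_j$ therefore has its own estimated break $\widehat\tau_j$ at distance $d_j$. In particular $\widehat m\ge m^*$.

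Suppose in addition that $\lambda\le2a$, so that $\max_jd_j\le L^2$ with probability tending to one. Remove the piece between $\tau_j$ and $\widehat\tau_j$ for each $j$. What remains of the true regimes contains $\widehat m-m^*$ interior breaks. By \eqref{eq:stable}, the right side of \eqref{eq:loc} is at most $O_p(1)$ plus twice the sum of $q$ over the removed pieces. By the strong law, this is at most $(c/2)\max_jd_j+O_p(1)$. Hence $\widehat\tau_j-\tau_j=O_p(1)$.

\emph{Sufficiency.} Let $\lambda-a\to\infty$. It remains to show that $\widehat m\le m^*$ with probability tending to one. Since $\widehat m$ is nonincreasing in $\lambda$, we may assume $\lambda\le2a$. Put $\widehat\tau_0=0$ and $\widehat\tau_{m^*+1}=T$. On each block $(\widehat\tau_{j-1},\widehat\tau_j]$, the partition $\widehat\pi$ solves the penalized problem for that block. For fixed offsets of the endpoints from $\tau_{j-1}$ and $\tau_j$, the mean on the block is constant apart from bounded changes at a bounded number of dates. The law of the block is thus contiguous to a null law. By Theorem~\ref{th:l0}(iii), no break is selected in it, with probability tending to one. The offsets are $O_p(1)$, so a finite union bound completes the argument.

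\emph{Necessity.} If $\lambda-a\not\to\infty$, then $\lambda\le a+\gamma$ along a subsequence, for some $\gamma$. By monotonicity it suffices to show that $\liminf P(\widehat m>m^*)>0$ when $\lambda=a+\gamma$. By Lemma~\ref{lem:pois}, with probability bounded away from zero, the middle third of the first regime contains a single core $I$ with $q(I)>a+\gamma+1$. If $\widehat m=m^*$, the first estimated segment is $(0,\widehat\tau_1]$, and its sample mean is within $O_p(T^{-1/2})$ of the mean of the first regime. Making $I$ a separate segment then lowers the sum of squares by at least $2q(I)-o_p(1)>2\lambda$, at the cost of two breaks. This contradicts optimality. Since $P(\widehat m\ge m^*)\to1$, the proof is complete.
\end{proof}

\end{document}
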